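# A Short Proof of Rothschild's Approximation Theorem for Dynamic Flows with Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Rothschild models dynamic optimal power flow as a min-cost generalized flow problem with quadratic line losses, piecewise constant demands and piecewise constant marginal costs. His main theorem gives a fully polynomial-time approximation scheme (FPTAS) on every class of strictly feasible instances whose slack $b^{(0)}$ has $\log(1/b^{(0)})$ polynomially bounded in the input size.

We give a short proof, with a simpler algorithm, whose only external ingredient is that linear programs can be solved in polynomial time. The returned flow is exactly feasible, and the running time is polynomial in the input size, $\log(1/\varepsilon)$ and $\log(1/b^{(0)})$. As in the original, square roots are evaluated exactly. They occur only in our last step.

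## 1 Introduction

A power grid has to meet its demands at every moment, and should do so cheaply. Rothschild [2023] studies a model of this task in which power can be routed freely and each line loses an amount quadratic in its load. The main result of that thesis (Theorem 3, with the time bound in Proposition 5) is an FPTAS under a quantitative strict feasibility assumption.

The difficulty is exact feasibility. The conservation equations are not convex, and an approximate solver may violate even their convex relaxation. The thesis passes through a chain of reductions to a quadratically constrained program, tightens its constraints, and applies the interior-point method of Nesterov and Nemirovskii [1994]. It bounds the cost of the tightening by a sensitivity analysis on residual graphs, and removes wasted flow path by path.

We obtain the same guarantee, under the same assumption, with a different algorithm. It solves pairs of linear programs (LPs) until their values are close, and then rounds once. Section 2 contains the whole proof, and Section 3 compares it with the original.

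### 1.1 Background

Flows with concave gains go back to Truemper [1978] and Shigeno [2006], and Diamandis et al. [2024] apply them to power grids. Végh [2014] and Jiang et al. [2026] give fast algorithms for general static versions, with guarantees that allow small violations of the node constraints. We know of no earlier proof of Rothschild's theorem other than his own.

Our ingredients have the following origins.

- Permitting waste, averaging over time, and the lower bound on the optimum are taken from the thesis. Averaging is standard for flows over time [Fleischer and Skutella, 2007].
- Cancelling cycles and then returning excess in reverse topological order is the classical way to turn a preflow into a flow [Goldberg and Tarjan, 1988]. For concave gains, Shigeno [2006] already relates the problems with and without excess.
- LP approximations of logarithmic size for quadratic constraints are due to Ben-Tal and Nemirovski [2001], and Mhanna et al. [2016] use them for power flow. Our Lemma 3 is a variant of the sawtooth approximation of $x^2$ [Yarotsky, 2017; Beach et al., 2022, 2024].
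- Mixing with a strictly feasible point, as in Lemma 5, is a standard device of convex optimization.

Our contribution is to combine these into a short proof. We prove everything we use, except the following fact.

**Fact** (Khachiyan [1979]; see Schrijver [1986, Theorem 13.4]). *In time polynomial in the encoding length of a rational LP, one can decide whether it is feasible and find a rational optimal solution if an optimum exists.*

### 1.2 Problem statement

Let $G=(V,E)$ be an undirected graph, and let $A$ contain both orientations of every edge. We write $\delta_v^-$ and $\delta_v^+$ for the arcs entering and leaving $v$. Each arc inherits from its edge a capacity $u_a\ge0$ and a resistance $r_a\ge0$. If $x$ units enter arc $a$, then
$$\gamma_a(x):=x-r_ax^2$$
units leave it. We require $\gamma_a$ to be increasing on $[0,u_a]$, that is, $2r_au_a\le1$.

The horizon $[0,T]$ is divided into periods $\varrho_1,\dots,\varrho_k$ of lengths $\tau_i>0$. During $\varrho_i$, node $v$ has demand $\kappa_{vi}\ge0$.

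Every node is either a *rate node* or a *cumulative node*. It has a production limit $\sigma_v\ge0$ and a marginal cost $\psi_v$, which is a positive non-decreasing step function on $[0,\sigma_v]$. Hence $\Psi_v(q):=\int_0^q\psi_v$ is increasing, convex and piecewise linear.

**Problem 1** (Problem 4 of the thesis). *Given:* the data above, all rational.

*Task:* find piecewise uniformly continuous functions $x_a:[0,T]\to[0,u_a]$ and $p_v:[0,T]\to\mathbb R_{\ge0}$ that minimize
$$\sum_{v\text{ rate}}\int_0^T\Psi_v(p_v(t))\,dt+\sum_{v\text{ cumulative}}\Psi_v\Big(\int_0^Tp_v(t)\,dt\Big)$$
subject to three conditions.

- For all $v$, $i$ and $t\in\varrho_i$,
$$p_v(t)+\sum_{a\in\delta_v^-}\gamma_a(x_a(t))-\sum_{a\in\delta_v^+}x_a(t)=\kappa_{vi}.\tag{1}$$
- No two antiparallel arcs carry flow at the same time.
- Rate nodes satisfy $p_v(t)\le\sigma_v$ for all $t$, and cumulative nodes satisfy $\int_0^Tp_v\le\sigma_v$.

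We write $\mathrm{OPT}$ for the optimal value and $\mathrm{bits}$ for the encoding length of the instance. In a feasible instance, a component of $G$ in which no node can produce has no demand. As in the thesis, such components are deleted beforehand.

Equation (1) can force irrational values: delivering $1/2$ over a single line with $r=1/4$ requires $x=2-\sqrt2$. The thesis evaluates $\gamma_a^{-1}$ exactly at unit cost. We likewise count exact arithmetic and square roots at unit cost, but only in Step 2 of Algorithm 1. Everything else takes polynomially many bit operations.

### 1.3 Outlook

The proof has three steps.

1. We replace dynamic flows by finite-dimensional *plans*, in which nodes may receive too much power.
2. We describe these plans up to an error $\delta$ by an LP whose size grows only with $\log(1/\delta)$.
3. We absorb the error by raising all demands by $\delta$, and bound the extra cost by one convex combination.

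## 2 Algorithm development

### 2.1 Reducing to plans

**Definition 1** (Plan). A *plan* is a vector $z=(x,p)$ with entries $x_{ai}\in[0,u_a]$ and $p_{vi}\ge0$, such that $p_{vi}\le\sigma_v$ at rate nodes and $\sum_i\tau_ip_{vi}\le\sigma_v$ at cumulative nodes. Its *cost* and its *excesses* are
$$c(z):=\sum_{v\text{ rate}}\sum_i\tau_i\Psi_v(p_{vi})+\sum_{v\text{ cumulative}}\Psi_v\Big(\sum_i\tau_ip_{vi}\Big),$$
$$e_{vi}(z):=p_{vi}+\sum_{a\in\delta_v^-}\gamma_a(x_{ai})-\sum_{a\in\delta_v^+}x_{ai}-\kappa_{vi}.$$
Let $Z(\beta)$ be the set of plans whose excesses are all at least $\beta$. The *margin* of the instance is
$$b:=\max\{\beta: Z(\beta)\ne\emptyset\}.$$

The plans form a non-empty polytope, so this maximum exists. On that polytope $c$ is convex, and
$$0\le c\le C:=(1+T)\sum_v\Psi_v(\sigma_v).$$

**Lemma 1.** *For every feasible solution of Problem 1, there is a plan in $Z(0)$ of no greater cost.*

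*Proof.* Let $x_{ai}$ and $p_{vi}$ be the averages of $x_a$ and $p_v$ over $\varrho_i$. They form a plan. Since $\gamma_a$ is concave, Jensen's inequality shows that $\gamma_a(x_{ai})$ is at least the average of $\gamma_a(x_a(t))$. Averaging (1) therefore gives $e_{vi}\ge0$. The cost of a cumulative node is unchanged. The cost of a rate node does not increase, by Jensen's inequality for the convex function $\Psi_v$. ∎

For the converse we have to remove the excess.

> **Algorithm 1: Round a plan**
>
> **Data:** a plan $z=(x,p)\in Z(0)$.
> **Result:** a feasible solution of Problem 1.
>
> For each period $i$, whose index we suppress:
>
> 1. While the arcs with $x_a>0$ contain a directed cycle, possibly of length two, subtract the smallest flow on that cycle from all its arcs.
> 2. Visit the nodes in an order where $w$ precedes $v$ whenever $x_{(v,w)}>0$. At $v$, compute from the current values
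> $$\alpha:=p_v+\sum_{a\in\delta_v^-}x_a,\qquad \omega:=\sum_{a\in\delta_v^-}r_ax_a^2,\qquad R:=\kappa_v+\sum_{a\in\delta_v^+}x_a.$$
> If $\alpha>0$, multiply $p_v$ and all $x_a$ with $a\in\delta_v^-$ by
> $$\lambda_v:=\frac{2R}{\alpha+\sqrt{\alpha^2-4\omega R}}.$$
> 3. Use the resulting values throughout $\varrho_i$.

**Lemma 2.** *Algorithm 1 returns a feasible solution of cost at most $c(z)$. For rational $z$ it runs in polynomial time.*

*Proof.* Suppose Step 1 subtracts $m$ from a cycle. Each node of the cycle sends $m$ less, and it receives at most $m$ less because $\gamma_a'\le1$. So no excess decreases. Each cancellation empties an arc. After at most $|A|$ of them, the flow-carrying arcs form an acyclic graph. In particular no two of them are antiparallel, and the order in Step 2 exists.

When Step 2 reaches $v$, its production and in-flows are as Step 1 left them, and by induction its out-flows have only decreased. Scaling the production and in-flows by $\lambda$ supplies $v$ with
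$$g(\lambda):=\alpha\lambda-\omega\lambda^2 .$$
The excess at $v$ is non-negative, so $g(0)=0\le R\le g(1)$. If $\alpha=0$, then $g\equiv0$ and $v$ is already balanced. Otherwise $g(\lambda)=R$ has a root in $[0,1]$. As $\lambda_v$ is the smallest root and is non-negative, $\lambda_v\in[0,1]$.

Thus (1) holds at $v$ after its visit. It continues to hold, because an arc changes only when its head is visited, and the heads of all flow-carrying arcs out of $v$ were visited earlier.

All values only decrease and stay non-negative. Hence the capacities and limits still hold, and the cost does not increase. For rational $z$, Step 1 preserves a common denominator of the flows, so its numbers keep polynomial length. Step 2 takes $O(|V|+|A|)$ operations per period. ∎

### 2.2 Linearizing the losses

To linearize $x^2$, we repeatedly fold the range of $x$ at its midpoint.

**Definition 2** (Folding). Fix $N\ge1$ and $u\ge0$, and put $h_j:=2^{-j}u$. A *folding* of $x\in[0,u]$ is a vector $w=(w_0,\dots,w_N)$ with
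$$w_0=x,\qquad |w_{j-1}-h_j|\le w_j\le h_j\quad(j=1,\dots,N).$$
Its *value* is $Q(w):=\sum_{j=1}^N(2h_jw_{j-1}-h_j^2)$.

These conditions are linear constraints on $(x,w)$, and $Q$ is affine.

**Lemma 3.** *Let $x\in[0,u]$. Every folding of $x$ satisfies $x^2-Q(w)\le4^{-N}u^2$, and some folding satisfies $x^2-Q(w)\ge0$.*

*Proof.* Expanding the squares and telescoping gives
$$x^2-Q(w)=w_N^2-\sum_{j=1}^N\big(w_j^2-(w_{j-1}-h_j)^2\big).$$
Each term of the sum is non-negative and $w_N^2\le h_N^2$, which proves the first claim. For the second, take $w_j:=|w_{j-1}-h_j|$, so that the sum vanishes. This is a folding by induction, since $0\le w_{j-1}\le2h_j$ implies $w_j\le h_j$. ∎

**Program 1** (Folded program). *Given:* an instance, $N\ge1$ and $\beta\ge0$.

Minimize $c(z)$ over all plans $z=(x,p)$ and all foldings $w^{ai}$ of the entries $x_{ai}\in[0,u_a]$, subject to
$$p_{vi}+\sum_{a\in\delta_v^-}\big(x_{ai}-r_aQ(w^{ai})\big)-\sum_{a\in\delta_v^+}x_{ai}-\kappa_{vi}\ \ge\ \beta\qquad\text{for all }v,i.\tag{2}$$

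Each $\Psi_v$ is the maximum of the affine functions that extend its pieces. With one extra variable per term of $c$, Program 1 is therefore an LP. For rational $\beta$, its size is polynomial in $\mathrm{bits}$, $N$ and the encoding length of $\beta$. We denote its optimal value by $\varphi_N(\beta)$, and put
$$\delta_N:=4^{-N}\sum_{a\in A}r_au_a^2 .$$

**Lemma 4.** *Every plan in $Z(\beta)$ extends to a feasible point of Program 1. Conversely, the plan of every feasible point lies in $Z(\beta-\delta_N)$.*

*Proof.* The left side of (2) equals
$$e_{vi}(z)+\sum_{a\in\delta_v^-}r_a\big(x_{ai}^2-Q(w^{ai})\big).$$
By Lemma 3, this sum is non-negative for suitable foldings and at most $\delta_N$ for all foldings. ∎

### 2.3 Bounding the sensitivity

**Lemma 5.** *If $b>0$ and $0\le\beta\le b$, then Program 1 is feasible and*
$$\varphi_N(\beta)\le\varphi_N(0)+C\beta/b .$$

*Proof.* By Lemma 4, some point is feasible for the right-hand side $b$, and hence also for $0$. Its cost is at most $C$. Give it weight $\beta/b$, and give weight $1-\beta/b$ to an optimal point for the right-hand side $0$. The constraints are linear, so this combination is feasible for $\beta$. The bound follows because $c$ is convex and non-negative. ∎

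### 2.4 An FPTAS for Problem 1

Let $\psi_{\min}$ be the smallest marginal cost in the instance. Summing (1) over all nodes shows that total production is at least total demand at every moment. Hence
$$\mathrm{OPT}\ \ge\ L:=\psi_{\min}\sum_{v,i}\tau_i\kappa_{vi}.\tag{3}$$

> **Algorithm 2: Approximate Problem 1**
>
> **Data:** an instance with margin $b>0$, and $\varepsilon\in(0,1]$. The value of $b$ is not needed.
> **Result:** a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$.
>
> 1. If all demands are zero, return the zero solution.
> 2. For $N=1,2,\dots$, solve Program 1 with $\beta=0$ and with $\beta=\delta_N$. Stop once both are feasible and $\varphi_N(\delta_N)\le\varphi_N(0)+\varepsilon L$.
> 3. Apply Algorithm 1 to the optimal plan found for $\beta=\delta_N$.

**Proposition 1.** *If $b>0$, then Algorithm 2 returns a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$, in time polynomial in*
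$$\mathrm{bits}+\log\frac1\varepsilon+\max\Big\{0,\log\frac1b\Big\}.\tag{4}$$

*Proof.* Assume that some demand is positive, as Step 1 settles the other case. Since $Z(0)\neq\emptyset$, Lemma 2 and (3) give $0<L\le\mathrm{OPT}\le C$.

Suppose the loop stops at $N$. By Lemma 4, the plan in Step 3 lies in $Z(0)$. By Lemmas 1 and 4, $\varphi_N(0)\le\mathrm{OPT}$. So Lemma 2 yields a feasible solution of cost at most
$$\varphi_N(\delta_N)\le\varphi_N(0)+\varepsilon L\le(1+\varepsilon)\mathrm{OPT}.$$

Since $\varepsilon L/C\le1$, Lemma 5 shows that the loop stops at the latest when $\delta_N\le b\,\varepsilon L/C$. The numbers $L$, $C$ and $\sum_ar_au_a^2$ have encoding length polynomial in $\mathrm{bits}$, and $\delta_N$ shrinks by a factor of 4 in each round. Hence the number of rounds and the size of each LP are polynomial in (4). The Fact and Lemma 2 give the time bound. ∎

It remains to compare the margin with the slack $b^{(0)}$ used in the thesis. That slack is defined on an auxiliary network (Algorithm 7 and Section 2.3.3 there), of which we recall the features we need. No arc of this network gains flow, and it has three parts.

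- For every period $i$, there is a copy of $(V,A)$ with nodes $v_i$. Arcs on no source–sink path are omitted.
- Every $v_i$ has a lossless arc to its own sink, of demand $\kappa_{vi}$.
- An acyclic supply network leads from a super-source to the nodes $v_i$. For a rate node, the supply arcs entering $v_i$ have total capacity $\sigma_v$. A cumulative node is fed by its own branch, which draws at most $\sigma_v/\tau_{\min}$ from the super-source and multiplies the share bound for $v_i$ by $\tau_{\min}/\tau_i$.

Each arc has an in-flow $x$ and an out-flow $y$, constrained by $0\le y\le\gamma(x)$ and $x\le u$. Each inner node must receive at least what it sends, and each sink at least its demand. The number $b^{(0)}$ is the largest slack with which all these inequalities can hold at once. A feasible instance is *strictly feasible* if $b^{(0)}>0$.

**Theorem 1** (Rothschild's theorem, with Algorithm 2 as the scheme). *On strictly feasible instances of Problem 1, Algorithm 2 returns a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$, in time polynomial in $\mathrm{bits}+\log(1/\varepsilon)+\max\{0,\log(1/b^{(0)})\}$. In particular, it is an FPTAS on every set of strictly feasible instances on which $\log(1/b^{(0)})$ is polynomially bounded in $\mathrm{bits}$.*

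*Proof.* By Proposition 1, it suffices to show $b\ge b^{(0)}$. Take a point with slack $b^{(0)}$ in the auxiliary network. Let $x_{ai}$ be the in-flow of the $i$-th copy of $a$, or $0$ if that copy is omitted. Let $p_{vi}$ be what the supply network delivers to $v_i$. By the description of the supply network, $(x,p)$ is a plan.

The inequalities $y\le\gamma(x)$ and the constraint at $v_i$ show that $e_{vi}+\kappa_{vi}$ is at least the flow that $v_i$ sends to its sink. That flow is at least $\kappa_{vi}+b^{(0)}$. So the plan lies in $Z(b^{(0)})$. ∎

## 3 Discussion

### 3.1 Comparison to the original proof

| Task | Thesis | Here |
|---|---|---|
| Finite formulation | Chain of programs and two network transformations | One averaging step (Lemma 1) |
| External solver | Path-following for convex quadratic constraints | Linear programming |
| Cost of tightening | Residual graphs and subdivided arcs | One convex combination (Lemma 5) |
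| Choice of precision | Search with an auxiliary slack program | Comparison of two LP values |
| Exact conservation | Antiparallel merging, then repeated path searches | Cycle cancelling and one sweep (Lemma 2) |

Proposition 1 needs slack only in the demands. It also covers lines with $2r_au_a=1$, for which the factor $\prod_a(1-2r_au_a)^{-1}$ in the sensitivity bound of the thesis is infinite. We claim no improvement in the degree of the polynomial or in practical speed, and we do not remove the dependence on the margin.

### 3.2 Computing the digits of the output

Step 2 of Algorithm 1 never compares irrational numbers, since the order and each $\alpha$ depend only on the rational output of Step 1. A Turing machine can therefore print the exact solution as a list of formulas with at most $k|V|$ square roots.

These formulas can also be evaluated efficiently. Fix a period, and let $x$ and $e$ be the flows and excesses after Step 1. For a node with $\alpha>0$, put $\mu_v:=1-\lambda_v$. The equation $g(\lambda_v)=R$ becomes
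$$(\alpha-2\omega)\mu_v+\omega\mu_v^2=S_v:=e_v+\sum_{a=(v,w):\,x_a>0}x_a\mu_w .$$
All coefficients are non-negative rationals, because $2r_ax_a\le1$. Thus $\mu_v=0$ if $S_v=0$, and otherwise
$$\mu_v=\frac{2S_v}{(\alpha-2\omega)+\sqrt{(\alpha-2\omega)^2+4\omega S_v}} .$$

No inexact quantities are subtracted here. As a function of $S_v$, the value $\mu_v$ is increasing, concave and zero at zero, so it does not amplify relative errors. Moreover $S_v/\alpha\le\mu_v\le1$, so the non-zero values have polynomially bounded exponents. Floating-point evaluation therefore gives $q$ digits of the exact solution in time polynomial in $q$ and (4).

## 4 Summary

We reproved that Problem 1 has an FPTAS on strictly feasible instances with polynomially bounded $\log(1/b^{(0)})$, in the model of computation of the thesis. Folding turns the quadratic losses into a small LP, a slight increase of the demands absorbs the error, and one rounding pass restores exact conservation.
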